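# On the Price of Learning Causal Structures Optimally without Faithfulness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin and Zhang (2020) justify the standard practice of causal learning by asking for the best achievable mode of convergence to the truth: $(a)$ almost everywhere, $(b)$ on a maximal domain, and $(c)$ with adherent local uniformity. An older justification asks for as few retractions as possible on the way to the truth. We ask what the first standard costs in terms of the second. On $K$ categorical variables, any two of $(a)$, $(b)$, $(c)$ can be had with fewer than $K^2$ expected retractions. For all three together, the minimax number is *exactly* $2^K-K-1$, and the worst case occurs on open sets of faithful, strictly positive distributions. The cost comes from breaking ties between graphs in a fixed way. If a method achieving $(a)$+$(b)$+$(c)$ is drawn at random before the data arrive, the minimax number falls to $\Theta(K^2\log K)$. For true graphs of fixed in-degree $d$, with no bound on the number of values per variable, the deterministic price is of order between $K^d$ and $K^{d+1}$.

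## 1. Introduction

Imagine an investigator who collects non-experimental data on $K$ categorical variables and maintains a conjecture about their causal structure. She may care about two things.

1. (**Destination**) Her conjectures should converge to the truth as widely and as stably as possible.
2. (**Route**) She should not withdraw a conjecture more often than necessary.

Each concern has been used to defend the usual preference for simple causal graphs.

The first defense is due to Lin and Zhang (2020). No method converges to the truth for all causal Bayesian networks. They show that some methods do so $(a)$ almost everywhere, $(b)$ on a maximal domain, and $(c)$ with adherent local uniformity, and that all such methods succeed on every faithful network. Later work has clarified how typical faithfulness is (Boeken, Forré, and Mooij, 2024) and which weaker conditions can replace it (Teh, Sadeghi, and Soo, 2024). These results concern where a method converges.

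The second defense is due to Schulte, Luo, and Greiner (2007) and to Kelly and Mayo-Wilson (2010), whose work is the closest to ours. The former prove that identifying a graph from a stream of its dependence statements takes exactly $\binom K2$ mind changes. The latter prove that any method that is consistent under faithfulness can be led by sample data through any increasing chain of causal models. Both count the retractions needed to identify graphs that represent the data *perfectly*. A maximal domain obliges a method to reach a verdict on all other distributions too.

So it is natural to ask: *how many retractions does the best mode of convergence require?* Our answers are as follows.

- Any two of $(a)$, $(b)$, $(c)$ cost fewer than $K^2$ retractions. All three cost exactly $2^K-K-1$, however many values the variables have (theorem 1).
- A lottery over methods, each achieving all three, reduces the expected cost to $\Theta(K^2\log K)$, and this order cannot be improved (theorem 2).
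- The gap persists for sparse graphs when the variables have many values (theorem 3).

Sections 2 and 3 give the definitions. Section 4 states and discusses the main result, and section 5 extends it. Section 6 proves the lemma that explains the exponential cost. The remaining proofs are in the appendices. Defined terms appear in **boldface**.

## 2. Review of Standard Definitions

Let $\mathcal V$ be a set of $K\ge2$ variables. Each has finitely many values $0,1,\dots$, and at least two. Throughout,
$$m=\binom K2,\qquad N=2^K-K-1 .$$
Let $\mathcal D$ be the set of joint distributions, with total variation distance $\Delta$.

All graphs are directed and acyclic. A graph $G$ is **Markov** to $P$ if, in a topological order of $G$, each variable $v$ is independent of its other predecessors given its parents $\mathrm{pa}(v)$. The choice of order does not matter. These distributions form a closed set $M_G\subseteq\mathcal D$ defined by polynomial equations. A **causal state** is a pair $(G,P)$ with $P\in M_G$. It is **faithful** if each conditional independence of $P$ holds throughout $M_G$.

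Graphs with the same set $M_G$ are **Markov equivalent**. A **hypothesis** is an equivalence class $H=H_G$, and we write $M_H=M_G$. Order the set $\mathcal H$ of hypotheses by putting $H\le H'$ when $M_H\subseteq M_{H'}$. The edgeless graph gives the least hypothesis $\bot$, and the complete graphs give the greatest, $\top$. Write ${\uparrow}H=\{H':H'\ge H\}$.

We use three known facts.

- **(F1)** Two graphs are equivalent if and only if they have the same adjacencies and the same unshielded colliders (Verma and Pearl, 1990).
- **(F2)** The distributions faithful to $G$ are open and dense in $M_G$ (Meek, 1995; Lin and Zhang, 2020, appendix A.1; Boeken et al., 2024, theorem 5).
- **(F3)** $H_G\le H_{G'}$ if and only if $G$ can be turned into $G'$, through acyclic graphs, by adding single edges and reversing covered edges (Chickering, 2002). Here $x\to y$ is **covered** if $\mathrm{pa}(y)=\mathrm{pa}(x)\cup\{x\}$.

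A covered reversal preserves the hypothesis and exchanges the in-degrees of $x$ and $y$. So each hypothesis has a well-defined number of edges and a well-defined largest in-degree. Going up the order, the first strictly increases and the second never decreases.

The **fit set** of $P$ is
$$A(P)=\{H\in\mathcal H: P\in M_H\}.$$
It is upward closed. A state $(G,P)$ is **minimal** if $H_G$ is a minimal member of $A(P)$, and **u-minimal** if $A(P)={\uparrow}H_G$. Faithful states are u-minimal.

For example, let $X,Y$ be independent fair bits and $Z=X+Y \bmod 2$. The fit set consists of $\top$ and the three colliders $X\to Z\leftarrow Y$, $X\to Y\leftarrow Z$, and $Y\to X\leftarrow Z$. Each collider gives a state that is minimal but not u-minimal.

## 3. Key Definitions: Modes of Convergence and Their Prices

A **method** $\hat H$ maps finite data sets to hypotheses. Write $\hat H_n$ for its output on $n$ IID observations. Its **domain** is the set of states $(G,P)$ with $\mathbb P_P(\hat H_n=H_G)\to1$. Give the set of states the topology of the disjoint union of the spaces $\{G\}\times M_G$. Lin and Zhang's three modes are these.

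- $(a)$ The complement of the domain is nowhere dense.
- $(b)$ No method has a strictly larger domain.
- $(c)$ Each state in the domain has a neighborhood on which the success probability tends to $1$ uniformly.

Call a method **optimal** if it achieves all three. We use the following result.

- **(LZ)** Optimal methods exist. The domain of any optimal method contains every u-minimal state and only minimal states (Lin and Zhang, 2020, theorems 1 and 2).

A **retraction** is a change of output. The **cost** of a method under $P$ is
$$\operatorname{ret}(\hat H,P)=\mathbb E_P\,\#\{n:\hat H_{n+1}\ne\hat H_n\}.$$
The **price** of a mode of convergence is $\inf_{\hat H}\sup_{P}\operatorname{ret}(\hat H,P)$, where $\hat H$ ranges over the methods that achieve the mode.

Kelly and Mayo-Wilson count *retractions in chance*: the sum over $n$ of the total variation distances between the laws of $\hat H_n$ and $\hat H_{n+1}$. That sum is at most the cost. Our lower bounds are proved for that sum, so the results hold under either definition.

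A **lottery** is a random optimal method, drawn once and independently of the data. Its cost under $P$ is averaged over the draw as well as the data. The **lottery price** is the infimum over lotteries of the supremum of this cost over $P$.

## 4. Main Result & Discussion

**Theorem 1.** *For any set of $K\ge2$ categorical variables:*

1. *The price of $(a)$+$(b)$+$(c)$ is exactly $N=2^K-K-1$.*
2. *The price of $(b)$+$(c)$ is $0$. The prices of $(a)$ and of $(a)$+$(c)$ are exactly $m$. The price of $(a)$+$(b)$ lies between $m$ and $2m-1$.*
3. *For every optimal method and every $\alpha>0$, there are distinct hypotheses $H_0,\dots,H_N$, sample sizes $n_0<\dots<n_N$, and a nonempty open set $O\subseteq\mathcal D$ such that*
$$\mathbb P_P(\hat H_{n_t}=H_t)>1-\alpha\qquad\text{for all }P\in O\text{ and }0\le t\le N .$$
*Every $P\in O$ is strictly positive and faithful to the complete graphs. Along $H_0,\dots,H_N$, the conclusion about some pair $X,Y$ switches between $X\to Y$ and $Y\to X$ at least $\lfloor N/K\rfloor/m$ times.*

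With twenty binary variables, any two of the modes cost at most $379$ retractions. The three together cost $1{,}048{,}555$.

To see why all three are involved, suppose that several incomparable minimal graphs fit the data. A learner who dislikes retractions has two cheap responses. She can keep her previous conjecture until the tie is resolved, but $(b)$ forbids this, because the tie may be permanent. She can retreat to the complete graph, but $(a)$+$(c)$ forbids convergence to a non-minimal graph. So she must eventually choose one of the tied graphs. A slight dependence, too weak to have been noticed so far, can then refute her choice and leave the others standing.

Lin and Zhang show that success in a minimal but not u-minimal state is optional. Clause 1 says that every way of using this freedom is expensive. Clause 3 says that the expense is not confined to unfaithful states. To be right in those states, a method must retract exponentially often in faithful ones.

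The lower bound uses only that the method converges, under every $P$, to a minimal member of $A(P)$. So it also applies to any method that always converges to a fitting graph with fewest edges, the criterion of Raskutti and Uhler (2018), however its ties are settled.

The theorem concerns the worst case. The sample sizes $n_t$ depend on the method and may be enormous.

## 5. Main Result Extended

The argument just sketched needs to know which of the tied graphs the method prefers. This suggests keeping that preference random.

**Theorem 2.** *As $K\to\infty$, uniformly in the numbers of values of the variables, the lottery price lies between*
$$\left(\tfrac12-o(1)\right)K^2\ln K\qquad\text{and}\qquad(2+o(1))\,K^2\ln K .$$

Every outcome of the lottery achieves $(a)$+$(b)$+$(c)$, and so each has distributions on which it retracts exponentially often. The upper bound says that no distribution is that bad for more than a tiny fraction of the outcomes. The lower bound says that a factor of order $\log K$ over the classical $\binom K2$ remains unavoidable.

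One might instead hope that the cost disappears when the true graph is sparse. The $(a)$+$(c)$ method constructed for theorem 1 costs at most $\varepsilon$ more than the number of true edges, hence at most $dK+\varepsilon$ for in-degree $d$. Optimal methods cannot in general match this.

**Theorem 3.** *Let $\varepsilon>0$.*

1. *There is an optimal method that, for every $d$, costs at most $\sum_{j=2}^{d+1}\binom Kj+\varepsilon$ in every state whose graph has in-degree at most $d$.*
2. *Let $1\le d\le K-2$, and let each variable have more than $\binom{K-1}d$ values. Then every optimal method costs more than $\binom{K-1}d-\varepsilon$ in some faithful state whose graph has in-degree at most $d$.*

## 6. Proof of an Important Lemma

This section proves the lower bounds of theorem 1. Two preliminary lemmas reduce the problem to a finite game. The *exhaustion lemma* then shows how Nature should play it.

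**Lemma 4.** *Under every $P$, an optimal method converges in probability to a minimal member of $A(P)$.*

*Proof.* Suppose that it converges to no member of $A(P)$. Modify it to output $\top$ whenever the empirical distribution is within $n^{-1/4}$ of $P$. Under each $P'\ne P$, the two methods agree with probability tending to $1$. Under $P$, the new one converges to $\top$. This enlarges the domain, contrary to $(b)$. The limit is minimal by (LZ). ∎

A **family** is a set $\mathcal P\subseteq\mathcal D$ that is the image of a nonempty convex subset of a Euclidean space under a polynomial map. Put $A(\mathcal P)=\bigcap_{P\in\mathcal P}A(P)$.

The **game** has a fixed number of rounds $t=0,\dots,r$. In round $t$, Nature names a family $\mathcal P_t$ that contains her previous one. The learner replies with a probability distribution $\mu_t$ on the minimal members of $A(\mathcal P_t)$. Nature's **score** is
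$$\sum_{t<r}\mu_t\big(\mathcal H\smallsetminus A(\mathcal P_{t+1})\big).$$
The next lemma is an adaptive version of proposition 2 of Kelly and Mayo-Wilson (2010).

**Lemma 5.** *Fix a strategy for Nature, a lottery, and $\alpha>0$. There are a play following the strategy, sample sizes $n_0<\dots<n_r$, and an open set $O\subseteq\mathcal D$ meeting $\mathcal P_r$ with the following properties.*

1. *Under each $P\in O$, the law of $\hat H_{n_t}$ is at distance less than $\alpha$ from $\mu_t$, for every $t$.*
2. *The cost under each $P\in O$ is at least the score minus $2r\alpha$.*
3. *If the lottery is a single method, each $\mu_t$ is a point mass.*

*Proof.* We first show that the distributions with $A(P)=A(\mathcal P)$ are dense in any family $\mathcal P$. Let $H\notin A(\mathcal P)$. Some defining polynomial of $M_H$, composed with the parametrization, is nonzero at some parameter $\xi$. It has finitely many zeros on any segment ending at $\xi$. So the parameters mapped outside $M_H$ form an open dense set. Intersecting over the finitely many such $H$ proves the claim.

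Start with $O_{-1}=\mathcal D$. In round $t$, the open set $O_{t-1}$ meets $\mathcal P_t$, because the families increase. Choose $P_t\in O_{t-1}\cap\mathcal P_t$ with $A(P_t)=A(\mathcal P_t)$. By lemma 4 and dominated convergence, the law of $\hat H_n$ under $P_t$ tends to a legal reply $\mu_t$. For a single method, this is a point mass.

Choose $n_t$, larger than the earlier sample sizes, at which this law is at distance less than $\alpha$ from $\mu_t$. For fixed $n$, the law of $\hat H_n$ is continuous in $P$. So the same holds on an open set $O_t$ with $P_t\in O_t\subseteq O_{t-1}$. Take $O=O_r$.

Finally, $\mu_{t+1}$ is supported on $A(\mathcal P_{t+1})$, so its distance from $\mu_t$ is at least the $t$-th term of the score. Clause 2 follows by the triangle inequality. ∎

A **complex** is a collection $\Sigma$ of subsets of $\mathcal V$ that contains all singletons and is closed under taking subsets. Let $\mathcal P_\Sigma$ consist of the distributions on $\{0,1\}^{\mathcal V}$ whose marginal on each $T\in\Sigma$ is uniform. This set is convex, so it is a family, and it grows when $\Sigma$ shrinks.

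For nonempty $T\subseteq\mathcal V$, take a complete graph whose order begins with $T$, and delete the edges inside $T$. The resulting hypothesis $H(T)$ says exactly that the variables in $T$ are mutually independent.

**Lemma 6 (The Exhaustion Lemma).** *Let $\Sigma$ be a complex that has a member of size at least two. Every minimal member of $A(\mathcal P_\Sigma)$ is $H(T)$ for a maximal member $T$ of $\Sigma$ with $|T|\ge2$. For such a $T$, the collection $\Sigma\smallsetminus\{T\}$ is a complex, and $H(T)\notin A(\mathcal P_{\Sigma\smallsetminus\{T\}})$.*

*Proof.* For $|S|\ge2$, let $\pi_S$ be uniform on the binary assignments whose sum over $S$ is even. Its marginal on any set not containing $S$ is uniform. So $\pi_S\in\mathcal P_\Sigma$ whenever $S\notin\Sigma$.

Let $H_G$ be minimal in $A(\mathcal P_\Sigma)$. Fix a topological order of $G$, and let $T$ be the longest initial segment that belongs to $\Sigma$. Let $v$ come after $T$, and let $S$ be the initial segment ending in $v$. Then $S\notin\Sigma$, so $G$ is Markov to $\pi_S$.

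Under $\pi_S$, the variable $v$ is a fair bit that is determined by its predecessors but independent of every proper subset of them. So all its predecessors are its parents. Thus $G$ contains a graph for $H(T)$, and $H(T)\le H_G$. Since $H(T)\in A(\mathcal P_\Sigma)$, minimality gives $H_G=H(T)$.

If $T\subsetneq T'\in\Sigma$, then $H(T')<H(T)$ would also fit, so $T$ is maximal. If $|T|=1$, then $H(T)=\top$, which is not minimal because $\Sigma$ has a member of size two.

Lastly, removing a maximal member of size at least two leaves a complex. The distribution $\pi_T$ lies in $\mathcal P_{\Sigma\smallsetminus\{T\}}$ and violates $H(T)$. ∎

*Proof of the lower bounds and clause 3 of theorem 1.* Fix an optimal method. Nature starts with the complex of all subsets. Whenever the learner replies $H(T)$, she removes the single set $T$. By lemma 6 she scores $1$ each time, and she can continue until all $N$ sets of size at least two are gone. Lemma 5 gives the lower bound $N$ and the displayed claim in clause 3. The hypotheses are distinct because a refuted one never fits again. By (F2), we can shrink $O$ to a nonempty open set of positive distributions faithful to the complete graphs.

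Let $T_0,\dots,T_{N-1}$ be the removed sets. If $X\in T_t$ and $Y\notin T_t$, then $X\to Y$ is part of an unshielded collider of $H(T_t)$, so it occurs in every graph of that hypothesis. A chain of sets of size at least two has at most $K-1$ members. Hence any $K$ consecutive sets include two incomparable ones, and these orient some pair in opposite directions. There are $\lfloor N/K\rfloor$ disjoint blocks of $K$ consecutive sets and only $m$ pairs. This proves the claim about switches.

Now suppose that a method achieves just $(a)$. Let $G_0,\dots,G_m$ grow from the edgeless graph by one edge at a time. The method converges to $H_{G_t}$ on a dense subset of $M_{G_t}$. Repeating the induction in lemma 5, with $P_t$ chosen in that subset, gives the lower bound $m$. This last argument is Kelly and Mayo-Wilson's. ∎

## 7. Closing: Some Open Questions

Three gaps remain. We have determined the price of $(a)$+$(b)$ only within a factor of two, the lottery price within a factor of $4+o(1)$, and the price for fixed in-degree and many-valued variables within a factor of order $K$.

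Our lower bound for lotteries passes through distributions with zeros. We do not know whether its logarithm survives when the state space contains only positive distributions. Finally, the methods below inspect all hypotheses. We have not addressed how efficiently a good lottery can be implemented.

## Appendix A. Upper Bounds for Theorems 1 and 3

We first turn rules for choosing among graphs into methods (A.1), then bound how often a rule can change its choice (A.2), and then assemble the bounds (A.3).

### A.1 Statistical Preliminaries

Let $\mathfrak A$ be the collection of all fit sets, and let $\mathfrak A_1=\{{\uparrow}H:H\in\mathcal H\}$. By (F2), $\mathfrak A_1\subseteq\mathfrak A$. Let $\mathfrak B$ be either collection, and note that it contains $\mathcal H={\uparrow}\bot$.

A **rule** on $\mathfrak B$ chooses a member $c(A)$ of each $A\in\mathfrak B$. It is **stable** if $c(A')=c(A)$ whenever $A,A'\in\mathfrak B$ and $c(A)\in A'\subseteq A$. This is Chernoff's (1954) condition on choice.

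Fix $\delta\in(0,1)$ and put $e_k=3^{-k}$. Let $\hat P_n$ be the empirical distribution. Since the sample space is finite, we can choose $n_1<n_2<\cdots$ such that, for all $P$,
$$\mathbb P_P\big(\Delta(\hat P_{n_k},P)>e_k\big)\le\delta2^{-k}.$$
Call checkpoint $k$ **bad** if this event occurs, and **good** otherwise. Checkpoint $0$ counts as good. Put $R_0=B_0=\mathcal H$ and
$$R_k=\{H:\Delta(\hat P_{n_k},M_H)\le2e_k\},\qquad B_k=\begin{cases}R_k&\text{if }R_k\in\mathfrak B,\\ B_{k-1}&\text{otherwise.}\end{cases}$$
The **patient method** for $c$ outputs $c(B_k)$ when $n_k\le n<n_{k+1}$, and outputs $c(B_0)$ before $n_1$. Thus it acts only when the unrefuted hypotheses form the fit set of some distribution. The sequence $(B_k)$ does not depend on $c$.

At a good checkpoint $k\ge1$, the triangle inequality gives
$$\{H:\Delta(P,M_H)\le e_k\}\subseteq R_k\subseteq\{H:\Delta(P,M_H)\le3e_k\}.\tag{1}$$

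**Lemma 7.** *Under every $P$:*

1. *With probability at least $1-\delta$ all checkpoints are good, and then $B_0\supseteq B_1\supseteq\dots\supseteq A(P)$.*
2. *The event that some checkpoint is bad contributes at most $(|\mathcal H|+2)\delta$ to the cost.*
3. *If $A(P)\in\mathfrak B$, then almost surely $B_k=A(P)$ for all large $k$.*

*Proof.* Since $3e_{k+1}=e_k$, (1) shows that the sets $R_k$ at good checkpoints decrease and contain $A(P)$. This gives clause 1.

Let $\beta$ be the number of bad checkpoints, so that $\mathbb E\beta\le\delta$. A retraction at checkpoint $k$ requires $R_k\ne R_{k-1}$. This happens at most $|\mathcal H|$ times with both checkpoints good, and at most $2\beta$ times otherwise. When $\beta\ge1$, the total is at most $(|\mathcal H|+2)\beta$. This gives clause 2.

Finally, $\beta$ is almost surely finite. The sets $M_H$ are closed, so (1) gives $R_k=A(P)$ at all sufficiently late good checkpoints. ∎

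**Lemma 8.** *Let $c$ be stable, let $A(P)\in\mathfrak B$, and let $H=c(A(P))$. Suppose that $A(P')\in\mathfrak B$ for all $P'\in M_H$ near $P$. Then the patient method converges to $H$ uniformly on a neighborhood of $P$ in $M_H$.*

*Proof.* Choose a compact neighborhood $U$ of $P$ in $M_H$, and $\gamma>0$, such that each $P'\in U$ has $A(P')\in\mathfrak B$ and $\Delta(P',M_{H'})>\gamma$ for all $H'\notin A(P)$.

Given $\eta>0$, choose $k_1$ with $3e_{k_1}<\gamma$ and $\sum_{k\ge k_1}\delta2^{-k}<\eta$. Under any $Q\in U$, all checkpoints from $k_1$ on are good with probability greater than $1-\eta$. Work on this event. By (1), $H\in R_k\subseteq A(P)$ for all $k\ge k_1$. By stability, once one of these $R_k$ lies in $\mathfrak B$, the output is $H$ forever.

It remains to bound that time uniformly in $Q$. For each $P'\in U$, choose $k(P')\ge k_1$ such that $4e_{k(P')}<\Delta(P',M_{H'})$ for all $H'\notin A(P')$. If $\Delta(Q,P')<e_{k(P')}$, then (1) gives $R_{k(P')}=A(P')\in\mathfrak B$. Finitely many of these balls cover $U$. Let $k_2$ be the largest of their indices $k(P')$. For every $Q\in U$ and every $n\ge n_{k_2}$, the output is $H$ with probability greater than $1-\eta$. ∎

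**Proposition 9.** *Let $c$ be a rule on $\mathfrak A$. Its patient method achieves $(b)$. It achieves $(a)$ if $c({\uparrow}H)=H$ for all $H$, and it achieves $(c)$ if $c$ is stable. In particular, it is optimal if $c$ is stable and always chooses a minimal member.*

*Proof.* By lemma 7, the domain consists of the states $(G,P)$ with $H_G=c(A(P))$. A larger domain would require convergence to two different hypotheses under one distribution, so $(b)$ holds. If $c({\uparrow}H)=H$ for all $H$, the domain contains all faithful states, and (F2) gives $(a)$. Lemma 8 gives $(c)$. ∎

### A.2 A Dimension Bound

There are $2^{\Theta(K^2)}$ hypotheses, and a rule might seem to be at risk of running through most of them. Linear algebra prevents this. The identity used below underlies Studený's (2005) standard imsets.

**Lemma 10.** *Let $A(Q_0)\supseteq\dots\supseteq A(Q_r)$. Let $G_0,\dots,G_r$ have in-degree at most $d$. Suppose that $Q_t\in M_{G_t}$ for all $t$, and that $Q_t\notin M_{G_{t-1}}$ for $t\ge1$. Then $r\le\sum_{j=2}^{d+1}\binom Kj$.*

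*Proof.* Let $h_Q(S)$ be the entropy of the variables in $S$, and put $J_Q(S)=\sum_{v\in S}h_Q(\{v\})-h_Q(S)$. This vanishes when $|S|\le1$. Define
$$D(G,Q)=J_Q(\mathcal V)-\sum_v\big[J_Q(\mathrm{pa}(v)\cup\{v\})-J_Q(\mathrm{pa}(v))\big].$$
By the chain rule, $D(G,Q)$ is the sum over $v$ of the conditional mutual information between $v$ and its other predecessors given its parents. So it is nonnegative, and it vanishes exactly when $Q\in M_G$.

Consider the $r\times r$ matrix
$$a_{st}=D(G_{s-1},Q_t)-D(G_r,Q_t),\qquad 1\le s,t\le r .$$
The second term is always zero. The first is zero for $t<s$ and positive for $t=s$. So the matrix has rank $r$.

On the other hand, the leading terms $J_{Q_t}(\mathcal V)$ cancel in $a_{st}$. What remains is a linear combination of the numbers $J_{Q_t}(S)$ with $2\le|S|\le d+1$, whose coefficients do not depend on $t$. So the rank is at most the number of such sets $S$. ∎

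### A.3 Construction of the Methods

By clause 2 of lemma 7, and since $\delta$ is arbitrary, it suffices to count retractions when all checkpoints are good.

**All three modes.** Rank the hypotheses by largest in-degree, then by number of edges, then arbitrarily. By (F3), this ranking extends $\le$. As in Lin and Zhang's construction, let $c(A)$ be the first member of $A$. This rule on $\mathfrak A$ is stable and chooses minimal members, so its patient method is optimal.

Suppose that the true graph has in-degree at most $d$. Its hypothesis lies in every $B_k$, so every output has in-degree at most $d$. The output changes only when it drops out of $B_k$. Apply lemma 10 to the values of $B_k$ and $c(B_k)$ at the start and after each change. This proves clause 1 of theorem 3. Taking $d=K-1$ gives the upper bound $N$ in theorem 1.

**Modes $(b)$+$(c)$.** The method that always outputs $\top$ achieves both and never retracts.

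**Modes $(a)$+$(b)$.** On $\mathfrak A$, let $c({\uparrow}H)=H$, and let $c(A)=\top$ for all other $A$. Proposition 9 gives $(a)$ and $(b)$. The outputs other than $\top$ form an increasing chain starting at $\bot$, so there are at most $m$ of them. Each is held during a single stretch of time. Every retraction begins or ends such a stretch, and none begins the first. So there are at most $2m-1$ retractions.

**Modes $(a)$+$(c)$.** Use the stable rule $c({\uparrow}H)=H$ on $\mathfrak A_1$. Like the learner of Schulte et al. (2007), its patient method waits for ties to be resolved. The outputs increase and never exceed the true hypothesis. So the number of retractions is at most the number of true edges, which is at most $m$.

By lemma 7, the domain contains all u-minimal states, which gives $(a)$. It contains no other state. Indeed, suppose that $A(P)\notin\mathfrak A_1$ and that all checkpoints are good. Then every output $H$ satisfies ${\uparrow}H\supsetneq A(P)$, and hence $H\notin A(P)$.

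Finally, if $(G,P)$ is u-minimal, then all $P'\in M_G$ near $P$ satisfy ${\uparrow}H_G\subseteq A(P')\subseteq A(P)={\uparrow}H_G$. So lemma 8 gives $(c)$. This completes the proof of theorem 1. ∎

## Appendix B. Proof of Theorem 2

### B.1 Counting Chains of Hypotheses

A hypothesis can have exponentially many immediate predecessors. Counting maximal chains one step at a time therefore gives only the bound $2^{O(K^3)}$. We need a better one.

**Lemma 11.** *The order $\mathcal H$ has at most $(m!)^2$ maximal chains, each with $m$ steps.*

*Proof.* Let $F(G)$ consist of the sets $S$ with $|S|\ge2$ that have a member $v$ with $S\smallsetminus\{v\}\subseteq\mathrm{pa}(v)$. By acyclicity, that member is unique. The collection $F(G)$ is the support of the characteristic imset of Studený, Hemmecke, and Lindner (2010).

Suppose that $x\to y$ is covered. The sets contributed by $x$ and $y$ are the subsets of $\mathrm{pa}(x)\cup\{x,y\}$ that meet $\{x,y\}$ and have size at least two. Reversing the edge leaves these sets unchanged. So, by (F3), $F(G)$ depends only on $H_G$. Conversely, its pairs and triples reveal the adjacencies and unshielded colliders, so it determines $H_G$ by (F1).

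By (F3), each step up a maximal chain adds one edge $x\to y$ to some representative graph. So there are $m$ steps. Such a step adds to $F$ exactly the interval
$$\{S:\{x,y\}\subseteq S\subseteq\{x,y\}\cup\mathrm{pa}(y)\}.$$
Thus a maximal chain partitions the sets of size at least two into $m$ intervals, whose bottoms are the $m$ pairs. The chain is determined by this partition and the order in which the pairs are added. It remains to show that there are at most $m!$ such partitions.

Fix a list of all sets of size at least two, with larger sets first. Reveal the intervals one at a time, always taking the interval that contains the first set not yet covered. That set must be the *top* of its interval, since otherwise the top would be an earlier uncovered set. So the interval is determined by naming its bottom pair. The whole partition is therefore encoded by an ordering of the $m$ pairs. ∎

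Interval partitions of this kind are also studied and counted in the theory of violator spaces (Škovroň, 2007; Brise and Gärtner, 2011).

### B.2 The Upper Bound

Keeping a random choice until it fails, and charging the failures to a decreasing total weight, is a familiar idea in online learning (see, for example, Geulen, Vöcking, and Winkler, 2010). Here the choice must also be minimal and stable, although new minimal members appear as the fit set shrinks. We arrange this by unfolding $\mathcal H$ into a tree.

The **nodes** of the tree are the chains $\top=H^0>H^1>\dots>H^j$ in which each term is an immediate predecessor of the one before. The children of a node are its extensions by one term. Fix $\lambda>1$, and give a node $u$ of depth $j$ the weight $w(u)=\lambda^j$.

A node is **alive** in a fit set $A$ if its last term lies in $A$. Ancestors of alive nodes are alive. An alive node has no alive child exactly when its last term is minimal in $A$. Let $\Phi(A)$ be the total weight of the alive nodes. By lemma 11,
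$$1\le\Phi(A)\le(m+1)\lambda^m(m!)^2.\tag{2}$$

Give the nodes independent exponential clocks with rates $w(u)$. For a fit set $A$, let $u_1$ be the alive node with the earliest clock. Given $u_i$, let $u_{i+1}$ be its alive proper descendant with the earliest clock. Stop when there is none, and let $c(A)$ be the last term of the final node.

This rule chooses minimal members. It is also stable. If $c(A)\in A'\subseteq A$, then all the nodes $u_i$ remain alive and no competitor is added, so the same nodes are selected. By proposition 9, the patient method for this random rule is a lottery.

**Lemma 12.** *Put $\kappa=e^{1/(\lambda-1)}$. For a fixed fit set $A$, a node $\ell$ is the final node with probability at most $\kappa\,w(\ell)/\Phi(A)$.*

*Proof.* We may assume that $\ell$ is alive and has no alive child. Let $\Phi_u$ be the total weight of the alive proper descendants of $u$. Given the selections up to $u_i$ and their clock times, the clocks of the alive proper descendants of $u_i$ are conditioned only on being later than that of $u_i$. By memorylessness, the sequence $u_1,\dots,u_s=\ell$ has probability
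$$\frac{w(u_1)}{\Phi(A)}\prod_{i<s}\frac{w(u_{i+1})}{\Phi_{u_i}}=\frac{w(\ell)}{\Phi(A)}\prod_{i<s}\frac{w(u_i)}{\Phi_{u_i}}\le\frac{w(\ell)}{\Phi(A)}\prod_{i<s}\frac{w(u_i)}{w(\ell)} .$$
Sum over all sets of proper ancestors of $\ell$. The products on the right sum to at most $\prod_{j\ge1}(1+\lambda^{-j})\le\kappa$. ∎

Now condition on data for which all checkpoints are good. The decreasing sequence $(B_k)$ is then fixed, and the clocks are independent of it. By stability, a retraction at checkpoint $k$ requires that the final node for $B_{k-1}$ not be alive in $B_k$. By lemma 12, this has probability at most
$$\kappa\,\frac{\Phi(B_{k-1})-\Phi(B_k)}{\Phi(B_{k-1})}\le\kappa\ln\frac{\Phi(B_{k-1})}{\Phi(B_k)} .$$
The sum over $k$ telescopes. By (2) and lemma 7, the lottery price is at most
$$e^{1/(\lambda-1)}\big(2\ln m!+m\ln\lambda+\ln(m+1)\big).$$
With $\lambda=\ln K$, this is $(2+o(1))K^2\ln K$. ∎

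### B.3 The Lower Bound

We give Nature a strategy in the game of section 6, using only the values $0$ and $1$. She builds a complete graph one edge at a time. Before each edge, she makes its possible tails exact copies of one another, so that the learner has to guess among them. A few variables serve as labels that keep these episodes apart.

Let $K$ be large. Set aside a set $Z$ of $q=\lceil3\log_2K\rceil$ variables, and call an assignment to $Z$ a **tag**. Initially, the tags with at most two ones count as **used**. At least $m$ tags are then unused. Let $y_1,\dots,y_{K-q}$ be the other variables.

For $i=2,\dots,K-q$ in turn, put $v=y_i$ and $L=Z\cup\{y_1,\dots,y_{i-1}\}$. Start with $C=Z$ and run $i-1$ **stages**, each of which adds one element of $L\smallsetminus C$ to $C$.

At the start of a stage, let $\Theta$ be the set of used tags, and pick an unused tag $\theta$. For nonempty $S\subseteq L\smallsetminus C$, consider two types of distribution. In both, the variables outside $L\cup\{v\}$ are constantly $0$.

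- **Type I.** The tag lies in $\Theta$, and the conditional law of $v$ given $L$ depends only on $C$.
- **Type II.** The tag is $\theta$, and the variables in $S$ are all equal. The conditional law of $v$ given $L$ depends only on $C$ and that common value.

Let $\mathcal P(S)$ consist of all mixtures of one distribution of each type. It is a family, parametrized by the mixing weight, the two marginals on $L$, and the two conditional tables. For $l\in L\smallsetminus C$, let $G_l$ be complete on $L$, with $\mathrm{pa}(v)=C\cup\{l\}$ and no further edges.

**Lemma 13.** *The minimal members of $A(\mathcal P(S))$ are exactly the $H_{G_l}$ with $l\in S$.*

*Proof.* Each of these fits, because $C$ contains the tag variables and $l$ reveals the common value. They are pairwise incomparable, having the same number of edges and different adjacencies. So it suffices to show that every $H_G\in A(\mathcal P(S))$ lies above one of them. Deleting all edges at the constant variables outside $L\cup\{v\}$ preserves the Markov condition. We may therefore work on $L\cup\{v\}$.

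Suppose that $x\perp\!\!\!\perp y\mid W$ holds throughout $\mathcal P(S)$. We claim that
$$\{x,y\}=\{v,u\}\text{ for some }u\in L\smallsetminus C,\qquad C\subseteq W,\qquad W\cap S\ne\varnothing.\tag{3}$$
Let the *coin on $\Gamma$* be the distribution in which the variables in $\Gamma$ equal one fair bit and the others are $0$. It violates the statement whenever $x,y\in\Gamma$ and $W\cap\Gamma=\varnothing$.

- Coins on pairs inside $L$, and on pairs $\{v,z\}$ with $z\in C$, are of type I. This gives the first part of (3).
- Coins on $\{v,u,z\}$ with $z\in C$ are of type I. This gives the second part.
- The coin on $S\cup\{v,u\}$, with the tag reset to $\theta$, is of type II. This gives the third part.

By (3), $G$ is complete on $L$. Fix a topological order of $G$. Its nontrivial Markov statements are then of two kinds. There may be one separating $v$ from its earlier non-neighbors, given $\mathrm{pa}(v)$. For each later non-neighbor $u$, there is one separating $u$ from $v$, given all the other predecessors of $u$.

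If there are no such statements, then $G$ is complete and we are done. Otherwise their conditioning sets increase along the order. By (3), the first contains $C\cup\{l\}$ for some $l\in S$, and hence all of them do. By weak union and decomposition, all the statements follow from
$$v\perp\!\!\!\perp L\smallsetminus(C\cup\{l\})\mid C\cup\{l\}.$$
So $H_{G_l}\le H_G$. ∎

Nature begins the stage with $S=L\smallsetminus C$ and names $\mathcal P(S)$. While $|S|\ge2$, she removes from $S$ an element $l$ for which the learner's reply gives $H_{G_l}$ the greatest probability, and names the new $\mathcal P(S)$. By lemma 13, that hypothesis no longer fits. So a removal from a set of size $s$ scores at least $1/s$. After the round with $S=\{l\}$, she adds $l$ to $C$ and marks $\theta$ as used.

The families increase, as the game requires. Within a stage, shrinking $S$ enlarges type II. At the end of a stage, each member of $\mathcal P(\{l\})$ is of type I for the next stage. This remains true when the next stage has a new variable $v$, because that variable has been constant so far.

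A stage that starts with $|S|=j$ scores at least $\sum_{s=2}^j1/s\ge\ln j-1$. So the total score is at least
$$\sum_{i=2}^{K-q}\ \sum_{j=1}^{i-1}(\ln j-1)=\left(\tfrac12-o(1)\right)K^2\ln K .$$
Lemma 5 completes the proof of theorem 2. ∎

## Appendix C. Proof of Clause 2 of Theorem 3

Let $r=\binom{K-1}d$, and fix an optimal method. Nature will choose proper subsets $W_1,\dots,W_r$ of $\mathcal V$. Let $x^0$ be the all-zero assignment. For $s\ge1$, let $x^s$ equal $0$ on $W_s$ and $s$ elsewhere. This device is familiar from the study of functional dependencies (Armstrong, 1974). In round $t$, Nature names the family $\mathcal P_t$ of all distributions on $\{x^0,\dots,x^t\}$.

Call a set $T$ of $d$ variables a **key** in round $t$ if it is contained in none of $W_1,\dots,W_t$. The values of a key identify the point $x^s$, and hence determine all the variables.

In round $t<r$, let the learner's reply be $H_G$. Let $z$ be last in a topological order of $G$. Nature puts $W_{t+1}=\mathrm{pa}(z)$.

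If $\mathrm{pa}(z)$ contains a key $T$, then it equals $T$. Otherwise we could delete the other edges into $z$ and still fit $\mathcal P_t$, contrary to minimality. So each move destroys at most one key.

At most $t<r$ keys have been destroyed so far, so $\mathcal V\smallsetminus\{z\}$ still contains a key. Since $K-1>d$, the preceding paragraph shows that $\mathrm{pa}(z)\ne\mathcal V\smallsetminus\{z\}$. Pick $y\notin\mathrm{pa}(z)\cup\{z\}$. The graph $G$ entails $z\perp\!\!\!\perp y\mid\mathrm{pa}(z)$, and the even mixture of $x^0$ and $x^{t+1}$ violates this. So each move scores $1$.

After $r$ moves some key $T$ remains, because $r<\binom Kd$. Let $G^*$ be complete on $T$, and give every other variable the parent set $T$. Then $G^*$ has in-degree at most $d$, and $\mathcal P_r\subseteq M_{G^*}$. The open set supplied by lemma 5 meets $M_{G^*}$, so by (F2) it contains a distribution faithful to $G^*$. The cost there is at least $r-2r\alpha$, and $\alpha>0$ is arbitrary. ∎
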